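\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\hJ}{\hat J}
\newcommand{\hd}{\hat\delta}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}

\begin{document}
\title{On the Cost of Solving the TAP Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the Thouless-Anderson-Palmer equations of the
zero-field Gaussian Sherrington-Kirkpatrick model can be solved, at any fixed
temperature in the spin-glass phase, by algorithms that see the couplings
through matrix-vector products. For $N\to\infty$ and self-overlap bounded away
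from zero, $k$ products leave a residual of order at least
$(|x_p|+1/k)^{5/2}$, where $x_p$ is the Plefka parameter of the output. We
construct an algorithm with residual $O(k^{-5/2})$ and $x_p\ge 1/k$. Accuracy
$\epsilon$ therefore costs $\Theta(\epsilon^{-2/5})$ products, and at that
accuracy the largest Plefka parameter within reach of $o(N)$ products is
$\Theta(\epsilon^{2/5})$.
\end{abstract}

\maketitle

The states of a mean-field spin glass are described by solutions of the
Thouless-Anderson-Palmer (TAP) equations \cite{TAP}. A physical solution obeys
Plefka's criterion $x_p\ge0$ \cite{Ple1}, and it can do so in two ways. If
$x_p>0$ the continuous part of its Hessian spectrum has a gap. If $x_p=0$ the
spectrum reaches zero. In the Sherrington-Kirkpatrick (SK) model \cite{SK} the
equilibrium states are of the second kind, while the dominant solutions in the
count of Bray and Moore \cite{BM} are of the first.

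Crisanti, Leuzzi, Parisi and Rizzo \cite{CLPR} found that the supersymmetric
count of SK states violates the criterion at every free energy above
equilibrium. Supersymmetry thus leaves only states with $x_p=0$, and they
observed that numerical solutions \cite{Ple2} approach this same value. A
numerical search, however, returns the solutions that are easy to find, and it
returns them with a finite error. One would like to know how far into the
region $x_p>0$ a search can go, and at what price.

In this letter we answer both questions, up to constant factors, for
algorithms based on matrix-vector products. A single exponent, $5/2$, governs
the answer throughout the spin-glass phase. We first prove the lower bound.
We then construct an algorithm that attains it, using Lopatto's theorem on the
Parisi measure \cite{Lop}.

We fix $\beta>1$. The matrix $J$ is symmetric, of size $N$, with independent
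centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it.
The diagonal only adds a constant to the Hamiltonian. For vectors we write
$\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The
self-overlap, the Plefka parameter and the residual of $m\in[-1,1]^N$ are
\begin{equation}
q=\|m\|^2,\qquad x_p=1-\beta^2\|1-m^2\|^2,\qquad
\epsilon(m)=\big\|m-\tanh[\beta Jm-\beta^2(1-q)m]\big\| .
\label{def}
\end{equation}
The criterion $x_p\ge0$ implies $q\ge1-1/\beta$, so it excludes the
paramagnetic solution. An {\em algorithm with $k$ products} chooses $k$ vectors
$v$ one after another, is told $Jv$ for each, and outputs $m$. It may use
independent randomness and unlimited computation between products.

In a field, strictly inside the de Almeida-Thouless region, Bolthausen's
iteration converges geometrically \cite{Bol}. In the spin-glass phase Montanari
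\cite{Mon}, following an idea of Subag \cite{Sub}, obtained approximate TAP
solutions from a number of products independent of $N$. He assumed that the
Parisi measure has no gaps, which is now known \cite{Lop}. On the negative
side, Aspelmeier and Moore \cite{AM} found numerically that iteration reaches
only solutions with gapless spectrum. Huang and Sellke \cite{HS} proved that
low-degree algorithms miss the strictly stable local optima of the SK
Hamiltonian. We know of no previous sharp bound on the rate of convergence or
on the attainable $x_p$. Our results are the following.

\stat{Theorem 1}{For $\beta>1$ and $q_*>0$ there is $c>0$ with the following
property. Let $x\in[0,1]$, $k\ge1$ and $h=x+1/k$, and suppose that
$k\ln(3/h)\le ch^5N$. Then the output of any algorithm with $k$ products
satisfies
\[
q\ge q_*,\qquad |x_p|\ge x,\qquad \epsilon(m)\le c\,h^{5/2}
\]
with probability at most $\exp(-ch^5N)$.}

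\stat{Theorem 2}{For $\beta>1$ there is $C$ such that, for every fixed
$k\ge C$, a message passing algorithm with at most $k$ products achieves
$x_p\ge1/k$ and $\epsilon(m)\le Ck^{-5/2}$ with probability tending to one as
$N\to\infty$.}

Both proofs take place at a single site. For random variables, $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2$. Call $(v_1,g_1,\dots,v_k,g_k)$ a
{\em causal system} of length $k$ if the $v_j$ are orthonormal and each $g_j$ is
a standard Gaussian independent of all the entries before it. For $V$ in the
span of the $v_j$ put
\begin{equation}
\hJ V=\sum_j\langle V,v_j\rangle g_j+\sum_j\langle V,g_j\rangle v_j .
\label{Jhat}
\end{equation}
The two sums are the cavity field and the Onsager reaction. By successive
conditional sampling, any causal system can be written in law as
$v_j=f_j(S,g_1,\dots,g_{j-1})$, with measurable $f_j$ and an independent
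Gaussian seed $S$.

\stat{Lemma 1}{Given a causal system of length $k$, an element $V$ of its span
and a positive tolerance, there is an algorithm with $k$ products whose output
$\mathbf V\in\mathbb R^N$ has the following property. With probability tending
to one, the empirical law of $(\mathbf V_i,(J\mathbf V)_i)$ is within that
tolerance of the law of $(V,\hJ V)$ in quadratic Wasserstein distance.}

{\em Proof.} Approximate the $f_j$ in $L^2$ by smooth compactly supported
functions and orthonormalize these in order. With i.i.d.\ seeds $\mathbf S$,
iterate
\[
\mathbf v_j=f_j(\mathbf S,\mathbf g_1,\dots,\mathbf g_{j-1}),\qquad
\mathbf g_j=J\mathbf v_j-\sum_{l<j}b_{jl}\mathbf v_l ,
\]
where $b_{jl}$ is the site average of $\partial f_j/\partial g_l$. By state
evolution (Proposition 2.1 of \cite{Mon}), the empirical law of the rows of
$(\mathbf S,\mathbf g)$ converges in probability, in this distance, to that of
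$S$ and an independent centered Gaussian vector of covariance $\E f_jf_l$. This
covariance is the identity. Gaussian integration by parts gives
$b_{jl}\to\langle v_j,g_l\rangle$, which reproduces (\ref{Jhat}).
\hfill$\square$

For the lower bound we place all causal systems in one space, a version of the
space of tree diagrams of \cite{JP}. Let $\cF_0=\sigma(S)$ and
$H_j=L^2(\cF_j)$. For $j<0$ let $\cF_j$ be trivial and set $H_j=\{0\}$. For
$j=0,1,\dots$ let $G$ map $H_j\ominus H_{j-1}$ isometrically onto a space of
centered jointly Gaussian variables independent of $\cF_j$, and adjoin these
variables to obtain $\cF_{j+1}$. Then $G$ is an isometry, $G^*$ maps $H_j$ into
$H_{j-1}$, and the variables $Gu$ with $u\perp H_{j-1}$ are independent of
$\cF_j$.

The recursion $v_j=f_j(S,g_1,\dots,g_{j-1})$, $g_j=Gv_j$ copies any causal
system into this space, with $v_j\in H_{j-1}$. If $u$ is orthogonal to all the
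$v_j$, then $Gu$ is independent of the system. Hence (\ref{Jhat}) becomes
$\hJ=G+G^*$. We define $q$, $x_p$ and $\epsilon$ for a random variable $m$ by
(\ref{def}), with $\hJ$ in place of $J$.

\stat{Lemma 2}{If $m\in H_k$, $|m|\le1$ and $q\ge q_*$, then
$\epsilon(m)\ge c(|x_p|+1/k)^{5/2}$, with $c=c(\beta,q_*)>0$.}

{\em Proof.} Constants depend on $\beta$ and $q_*$, and we may assume that
$\epsilon=\epsilon(m)$ is small. We first rewrite the equation so that its
replicon $\Lambda$ is nonnegative. Let $\Delta=1-m^2$. If $x_p\ge0$ put $b=0$.
Otherwise let $b\in[|x_p|,\beta^2]$ solve
$\beta^2\E[\Delta^2/(1+b\Delta)]=1$. In both cases
\[
\chi:=\E\frac{\Delta}{1+b\Delta}=1-q-\frac b{\beta^2},\qquad
\Lambda:=1-\beta^2\E\frac{\Delta^2}{(1+b\Delta)^2}\ge c|x_p| .
\]
For the last inequality note that, when $b>0$,
$\Lambda=b\beta^2\E[\Delta^3/(1+b\Delta)^2]$ and $\E\Delta^3\ge\beta^{-3}$.
Define the odd function $\phi$ by $\phi(z+b\tanh z)=\tanh z$, and put
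\[
a=\beta G^*m-\beta^2\chi m,\qquad y=\beta Gm+a .
\]
The derivatives of $\phi$ are bounded, and $\phi'=(1-\phi^2)/(1+b(1-\phi^2))$.
Therefore
\[
\|m-\phi(y)\|+|\chi-\E\phi'(y)|+|1-\Lambda-\beta^2\E\phi'(y)^2|\le C\epsilon .
\]
Since $\E y^2\le C$ and $\E\phi(y)^2\ge q_*/2$, we have $c\le|y|\le C$ with
probability at least $c$. Thus $\Gamma:=\beta^4\E\phi''(y)^2\ge c$.

Let $Q_j$ project on the orthogonal complement of $H_j$, and put
$d_j=\|Q_jm\|$ and $A_j=\|Q_ja\|$. These are bounded and nonincreasing in $j$,
with $d_k=A_k=0$ and $d_{-1}^2=q$. We claim that for every integer $j\le k$,
writing $d=d_{j-1}$,
\begin{align}
d_j&\le d\Big(1-\frac\Gamma4\,\frac{d^2}{1+Cd^2}\Big)+C(A_j+\epsilon),
\label{rec1}\\
A_{j-1}&\le A_j\Big(1-\frac\Lambda2+\frac\Gamma2d^2+CA_j^{2/3}\Big)+C\epsilon .
\label{rec2}
\end{align}
Put $y_j=y-Q_ja$. Given $\cF_j$, this variable is Gaussian, with fluctuating
part $\beta GQ_{j-1}m$ of variance $\beta^2d^2$. Expand $\phi(y_j)$ in
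orthonormal Hermite polynomials of this Gaussian, and let $c_l$ be the mean
square of the $l$-th coefficient. Then $\|Q_j\phi(y_j)\|^2=\sum_{l\ge1}c_l$.
For $j<0$ this uses $y_j=\beta Gm$ and the oddness of $\phi$. Moreover
\[
\sum lc_l=\beta^2d^2\E\phi'(y_j)^2,\quad
S_2:=\sum l(l-1)c_l=\beta^4d^4\E\phi''(y_j)^2,\quad
S_3:=\sum l(l-1)(l-2)c_l\le Cd^6 .
\]
By Cauchy-Schwarz, $\sum_{l\ge1}(l-1)c_l\ge S_2^2/(2S_2+S_3)$. Replacing $y_j$
by $y$ changes each expectation by $O(A_j)$, and
$d_j\le\|Q_j\phi(y_j)\|+C(A_j+\epsilon)$. This gives (\ref{rec1}).

For (\ref{rec2}) take a unit vector $u\perp H_{j-1}$ and let
$\rho=\beta\langle m,u\rangle$, so that $|\rho|\le\beta d$. We have
\[
\langle a,u\rangle=\beta\,\E[\phi(y)\,Gu-\rho\,\phi'(y)]+O(\epsilon).
\]
With $y_j$ in place of $y$ the expectation vanishes, by integration by parts
given $\cF_j$. Expand to first order around $y_j$. The remainder is at most
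$C(1+|Gu|)|Q_ja|^{5/3}$, whose mean is $O(A_j^{5/3})$ by H\"older's inequality.
The linear term is $\beta\E[\Xi\,Q_ja]$, with
$\Xi=\phi'(y_j)Gu-\rho\phi''(y_j)$. Integrating by parts again gives
$\E\Xi^2=\E\phi'(y_j)^2+\rho^2\E\phi''(y_j)^2$. Cauchy-Schwarz and the supremum
over $u$ now give (\ref{rec2}).

Fix a small constant $d_*<\sqrt{q_*}$, and let $\mu=c_1(\Lambda+1/k)<d_*^2$
with $c_1$ small. Suppose that $\epsilon\le\varsigma^2\mu^{5/2}$, where the
small constant $\varsigma$ is chosen last. We let $j$ decrease from $k$ and
pass through three ranges.

While $d_{j-1}^2\le\mu$ and $A_j\le\mu^{3/2}$, the factor in (\ref{rec2}) is at
most $1-\Lambda/4+1/k$. There are at most $k$ such steps, so
$A_j\le C\epsilon\min(k,1/\Lambda)\le C\varsigma^2\mu^{3/2}$ throughout. One
further step costs a constant factor. Hence $A_j\le\varsigma d_j^3$ at the
first index with $d_j^2>\mu$.

This inequality persists while $d=d_{j-1}\le d_*$. Indeed
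$\epsilon\le\varsigma^2d^5$, so (\ref{rec1}) and (\ref{rec2}) give
\[
A_{j-1}\le\varsigma d^3\Big[1-\Big(\frac{3\Gamma}4-\frac\Gamma2
-Cd_*^2-C\varsigma^{2/3}\Big)d^2\Big]\le\varsigma d^3 .
\]

At the first index with $d_j>d_*$ we therefore have $A_j\le C\varsigma$, and
$l$ steps later $A_j\le C^{l+1}\varsigma$. For any prescribed number of steps,
and $\varsigma$ small enough, (\ref{rec1}) gives $d_j\le(1-c)d_{j-1}$, where $c$
does not depend on that number. This drives $d_j$ above one, which is
impossible. Thus $\epsilon>\varsigma^2\mu^{5/2}$. \hfill$\square$

We now deduce Theorem 1. Fix the internal randomness of the algorithm. With one
extra product, we may assume that the queries $v_1,\dots,v_{k+1}$ are
orthonormal and that their span contains $m$. Given the earlier answers, $J$
restricted to the complement of the earlier queries is again a Gaussian
orthogonal matrix \cite{Bol,SER}. Hence there are independent standard Gaussian
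vectors $g_j\in\mathbb R^N$, with $v_j$ a function of $g_1,\dots,g_{j-1}$, such
that
\[
Jv_j=g_j+\sum_{l=1}^{k+1}\big(\langle g_l,v_j\rangle-\mathcal E_{lj}\big)v_l .
\]
Here $\mathcal E$ is symmetric, $\mathcal E_{lj}=\langle g_j,v_l\rangle$ for
$l<j$, and $\mathcal E_{jj}=(2-\sqrt2)\langle g_j,v_j\rangle$. The components of
$g_j$ along earlier queries cancel in this formula and are supplied by
independent noise.

Let $\epsilon=c_2h^{5/2}$ with $c_2$ small. The $\langle g_j,v_l\rangle$ with
$l\le j$ are independent Gaussians of variance $1/N$. A net argument and
Gaussian concentration show that, outside an event of probability
$2\cdot9^{k+1}e^{-N\epsilon^2/16}+e^{-N/8}$, we have
$\|\mathcal E\|_{\rm op}\le\epsilon$ and $\|\sum z_jg_j\|\le2|z|$ for all $z$.
Divide the remaining successful outcomes according to the sign of $x_p$ and to
cells of diameter $\epsilon$ for the two vectors $(\langle m,v_j\rangle)_j$ and
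$(\langle m,g_j\rangle)_j$. There are at most $(C/\epsilon)^{2k+2}$ classes. If
the theorem fails with $c\ll c_2^2$, some class has probability at least
$e^{-N\epsilon^2/2}$. We condition on it.

The conditioned law of $g$ has relative entropy at most $N\epsilon^2/2$.
Transform its coordinates, in order, by their conditional distribution
functions. This produces standard Gaussian vectors $\tilde g_j$, each a function
of $g_1,\dots,g_j$ and independent of $g_1,\dots,g_{j-1}$. Talagrand's
one-dimensional transport inequality and the chain rule for entropy \cite{Tal}
give $\E\sum_j\|g_j-\tilde g_j\|^2\le\epsilon^2$.

For an independent uniform site $I$, the variables $(v_{jI},\tilde g_{jI})$ form
a causal system. Let $\bar m=\sum_j\E[\langle m,v_j\rangle]\,v_{jI}$. Then
$\|\bar m-m_I\|\le\epsilon$, and the vector $(\E[\bar m\tilde g_{jI}])_j$ is
within $C\epsilon$ of $(\langle m,g_j\rangle)_j$. It follows that
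$\|\hJ\bar m-(Jm)_I\|\le C\epsilon$. Copy $\bar m$ into $H_k$ and clip it to
$[-1,1]$. Since $q$ varies by $O(\epsilon)$ on the class, the result has
residual at most $C\epsilon$, self-overlap at least $q_*/2$, and
$|x_p|\ge x-C\epsilon$. For small $c_2$ this contradicts Lemma 2, and Theorem 1
is proved.

\medskip
We turn to the construction. Montanari's algorithm multiplies $J$ by the
increments of one martingale. We use two products per step, and the second
absorbs the error made by the first.

Let $W$ be a three-dimensional Brownian motion on $[0,T]$. Let
$V=\int\sigma\,dW^1$ and $X=\int(\xi_1dW^1+\xi_2dW^2)$, with bounded adapted
integrands, and put
\[
\sA(t)=\E\sigma^2,\qquad\sB(t)=\E\sigma,\qquad\sC(t)=\E\sigma\xi_1 .
\]
Take intervals $I_j=[t_j,t_{j+1}]$ of length $\tau_j$. Write $[\,\cdot\,]_j$ for
the expectation averaged over $t\in I_j$, and $\sA_j,\sB_j,\sC_j$ for the
averages of the three functions. Assuming $\sA_j>0$, define
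$\nu_j=(\tau_j\sA_j)^{1/2}$, $r_j=\nu_{j-1}/\nu_j$, and $u=\sigma/\sA_j^{1/2}$ on
$I_j$. Given numbers $\eta_j\ge0$ with $\eta_j|u|\le1$, set
\begin{align*}
\pi_j&=\big[u(1-\eta_j^2u^2)^{1/2}\big]_j,\qquad
\mathcal M_j=\sC_j/\sA_j-r_j\pi_j-\pi_{j+1}/r_{j+1},\\
\mathcal N_j^2&=\min_{z\in\mathbb R}
\Big[\big(\xi_1/\sA_j^{1/2}-zu-r_j(1-\eta_j^2u^2)^{1/2}\big)^2
+\big(\xi_2/\sA_j^{1/2}-r_j\eta_ju\big)^2\Big]_j .
\end{align*}

\stat{Lemma 3}{For $j_-<j_+$ there is a causal system of length
$2(j_+-j_-+1)$, and an element $V'$ of its span, such that
\[
\|V'-V\|^2+\|\hJ V'-X\|^2\le\sum_{j_-<j<j_+}\nu_j^2
\Big\{\mathcal M_j^2+\Big(\mathcal N_j-\frac{\eta_{j+1}}{r_{j+1}}\Big)_+^2\Big\}
+C\,(t_{j_-+2}+T-t_{j_+-1}),
\]
where $C$ depends only on the bounds on the integrands.}

{\em Proof.} Let $V_j,X_j$ be the increments on $I_j$, so that
$\|V_j\|=\nu_j$. With $\theta=\arcsin(\eta_ju)$ put
\[
g_j=\tau_j^{-1/2}\!\int_{I_j}(\cos\theta\,dW^1+\sin\theta\,dW^2),\qquad
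g_j'=\tau_j^{-1/2}\!\int_{I_j}\big(\cos\psi_j(\sin\theta\,dW^1-\cos\theta\,dW^2)
+\sin\psi_j\,dW^3\big).
\]
By L\'evy's characterization these are independent standard Gaussians,
independent of the past at $t_j$. They satisfy
$\langle V_j,g_j\rangle=\nu_j\pi_j$ and
$\langle V_j,g_j'\rangle=\nu_j\eta_j\cos\psi_j$.

Let $E_j$ be the part of $X_j-\nu_{j-1}g_j$ orthogonal to $V_j$. Its norm is
$\nu_j\mathcal N_j$. Let $\hat E_j$ be its normalization, or the normalized
increment of $W^3$ if $E_j=0$. Choose the constant $\psi_{j+1}$ so that
$\langle V_{j+1},g'_{j+1}\rangle=\min(\|E_j\|,\nu_{j+1}\eta_{j+1})$. The pairs
$(V_j/\nu_j,g_{j+1})$ and $(\hat E_j,g'_{j+1})$, for $j_-\le j\le j_+$, form a
causal system. Let $V'$ be the sum of these $V_j$. On an interior interval the
increment of $\hJ V'$ is
\[
\nu_{j-1}g_j+\nu_{j+1}\pi_{j+1}V_j/\nu_j
+\min(\|E_j\|,\nu_{j+1}\eta_{j+1})\,\hat E_j .
\]
Its differences from $X_j$ along $V_j$ and $\hat E_j$ give the two terms in the
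sum. Different intervals are orthogonal, and the two ends give the last term.
\hfill$\square$

We shall take $V=\beta\tanh Y_T$ and $X=Y_T+\beta^2(1-q)\tanh Y_T$, with $Y$ a
perturbed Parisi diffusion. Then $\hJ V=X$ is exactly the TAP equation. Four
parameters are chosen in order: small $\ell$, $\kappa$ and $\vartheta$, and then
a large integer $n$. Each is taken as small, or as large, as the earlier ones
require. From now on unmarked constants depend only on $\beta$. A subscript
$\ell$, $\kappa$ or $\vartheta$ allows dependence on that parameter and on the
earlier ones.

We start from the Parisi solution at the slightly higher temperature given by
$\beta^2/\beta_0^2=1+\kappa\ell^{3/2}$. By Theorems 1.1 and 1.2 of \cite{Lop},
its measure has support $[0,q_0]$. It consists of a density that is smooth on
this closed interval and an atom at $q_0$ of mass at least $\sqrt2-1$. Let
$T=\beta_0^2q_0$, and let $\gamma(t)$ be the mass of $[0,t/\beta_0^2)$. Solve
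\[
\Phi_t+\tfrac12(\Phi_{yy}+\gamma\Phi_y^2)=0,\qquad\Phi(T,y)=\ln\cosh y,
\]
and put $M=\Phi_y$, $D=\Phi_{yy}$ and $w=-D_y/(2D)$. The function $M$ is odd,
$0<D\le1$, and $M$ and all its $y$-derivatives are bounded. Along the
diffusion $dY=\gamma M\,dt+dW^1$, $Y_0=0$, whose expectation we call $\E^0$,
optimality gives $\E^0M^2=t/\beta_0^2$ and hence $\beta_0^2\E^0D^2=1$
\cite{AC,Lop}. With
$\cL=\partial_t+\frac12\partial_y^2+\gamma M\partial_y$ and
$\cK=\frac12\partial_y^2+w\partial_y$, differentiation gives
\begin{gather*}
\cL M=\cK M=0,\qquad\cL D=-\gamma D^2,\qquad\cK D=-Dw_y,\\
\cL(D^2)=D_y^2-2\gamma D^3,\qquad\cK(D^2)=D_y^2-2D^2w_y .
\end{gather*}

We record three consequences, uniform for $\beta_0$ near $\beta$. First, the
drift is bounded, so the Feynman-Kac formula gives $D\asymp\sech^2y$ and,
inductively, $|\partial_y^lD|\le C_l\sech^2y$. Hence $w$, $w_t$ and their
$y$-derivatives are bounded. Since $w=M=\tanh y$ at time $T$, the difference
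$w-M$ is $O(T-t)$, as are its $y$-derivatives. Second, $\E^0\cL(D^2)=0$ gives
$\gamma=\E^0D_y^2/(2\E^0D^3)$, so $|\gamma'|\le C$. As $q_0\ge1-1/\beta_0$ and
$\E^0Y_T^2\le C$, it also gives $\gamma(T)\ge c$. Third,
\begin{equation}
B_0:=-\E^0\cK(D^2)\big|_{t=T}=2(1-\gamma(T))\,\E^0D^3\big|_{t=T}\ge c .
\label{B0}
\end{equation}

We now define the perturbation. Put
\[
\delta_*=\frac1{\vartheta n},\qquad\delta=T-t+\delta_*,\qquad
\hd=\min(\delta,\ell),\qquad t_n=T-\delta_* .
\]
Let $\omega\in[0,1]$ be a fixed smooth function of $(T-t)/\ell$, equal to one on
$[0,1/2]$ and to zero beyond $1$. Starting from $Y_0=Z_0=0$, solve
\begin{gather}
dY=(\gamma M+\alpha w)\,dt+\sqrt{1+a}\,(1+e)\,dW^1,\qquad
dZ=-\frac Z{2\delta}\,dt+\frac{dW^2-dW^1}{\sqrt\delta},\label{sde}\\
1+\alpha=(1+a)(1+e)^2,\qquad
a=\Big(a_0+a_1\frac{T-t}\ell\Big)\omega,\qquad
e=\kappa\,\omega\,\delta^{3/2}M\tanh Z-b(t)D .\nonumber
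\end{gather}
The constants $a_0,a_1$ will set the Plefka parameter. The first term of $e$
makes room for the second product. The function $b$, which vanishes before
$t_n$, lets the last steps shrink to zero.

The variable $Z_t$ is Gaussian with variance at most two. The space-time
generator $\cG$ of (\ref{sde}) acts on functions of $(t,y)$ as
$\cL+\alpha\cK$. Thus $M(t,Y_t)$ remains a martingale. By Duhamel's formula,
$\E f(Y_t)-\E^0f(Y_t)=O(\int_0^t\sup|\alpha|)$ when $f$ has bounded derivatives.

Let $\lambda(t)=\beta^2\E D^2-1$, which equals $\kappa\ell^{3/2}$ for
$t\le T-\ell$. On $[T-\ell,t_n]$, by (\ref{B0}),
\[
\lambda'=\beta^2\E(\cL+\alpha\cK)(D^2)
=-\beta^2B_0\,a+O\big(\ell|a_0|+\ell|a_1|+\kappa\ell^{3/2}\big).
\]
The linear map $(a_0,a_1)\mapsto(\ell^{-1}\int_0^{t_n}a,\ a(t_n))$ has a bounded
inverse. Brouwer's theorem therefore gives $a_0,a_1=O(\kappa\sqrt\ell)$ such
that $\lambda(t_n)=-2\vartheta\delta_*$ and $\lambda'(t_n-)=\vartheta$.
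Differentiating once more, and using $\E^0\cL^2(D^2)=0$, we find
$\lambda''=O_\ell(\kappa)$. Hence
\begin{equation}
|\lambda|\le C\kappa\sqrt\ell\,\hd,\qquad
\lambda=-\vartheta\delta+O_\ell(\kappa\delta^2)\qquad(t\le t_n).
\label{lam}
\end{equation}

To define $b$, fix a smooth function $R$ on $[1,2]$ with $R'<0$ on $[1,2)$,
equal to $2/z-1$ near $z=1$ and to $(2-z)^5$ near $z=2$. Put
$t_j=T-\delta_*R(j/n)$ for $n\le j\le2n$, $\delta_j=\delta(t_j)$ and
$\tau_{2n}=0$. On $I_j$ let $b$ equal
\begin{equation}
b_j=\frac{1-\tau_{j+1}/\tau_j-\vartheta\delta_j}{2\beta^2\,\E D^3|_{t=t_n}} .
\label{bj}
\end{equation}
With $i=2n-j$ we have $\tau_j\asymp\delta_*i^4/n^5$. The first and second
differences of $\ln\tau_j$ are $O(i^{-1})$ and $O(i^{-2})$. Consequently
\begin{equation}
b_j=O(i^{-1}),\qquad b_{j+1}-b_j=O(i^{-2}),\qquad b_n=O(n^{-2}),\qquad
\int|b|\,dt\le C\vartheta\delta_*^2 .
\label{best}
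\end{equation}
After $t_n$ we have $\lambda'=\vartheta+O_\kappa(\delta_*+|b|)$, and so
\begin{equation}
\lambda=-\vartheta\delta+O_\kappa(\delta_*^2)\quad(t\ge t_n),\qquad
-\lambda(T)=1/n+O_\vartheta(n^{-2}).
\label{lamT}
\end{equation}
In particular the first bound of (\ref{lam}) holds up to time $T$.

We next compute the integrands of $V$ and $X$, with $q=\E\tanh^2Y_T$. Both
variables have mean zero, by the symmetry $W\to-W$. The conditional mean of $X$
at time $t$ is $Y_t+K(t)M+U(t,Y_t,Z_t)$, where
\[
K(t)=\beta^2(1-q)+\int_t^T(\gamma+a),\qquad
U(t,y,z)=\E_{t,y,z}\int_t^T\big\{a(w-M)+(1+a)(2e+e^2)w\big\}\,dt' .
\]
The expression in braces is $\alpha w-aM$. Put $\tilde u=\beta(1+e)D$,
$\zeta_2=U_z/\sqrt{(1+a)\delta}$ and $\zeta_1=(1+e)U_y-\zeta_2$. It\^o's formula
gives
\begin{equation}
(\sigma,\ \xi_1,\ \xi_2)=\sqrt{1+a}\;
\big(\tilde u,\ \ 1+e+\zeta_1+K\tilde u/\beta,\ \ \zeta_2\big).
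\label{integ}
\end{equation}

To estimate $U$ we differentiate the flow of (\ref{sde}) started at $(t,y,z)$.
The coefficients have bounded $y$-derivatives, so $\partial_yY_{t'}$ has bounded
moments. Also $\partial_zZ_{t'}=(\delta(t')/\delta)^{1/2}$, and the
Burkholder and Gronwall inequalities give
$\partial_zY_{t'}=O(\kappa\hd^{5/2}\delta^{-1/2})$ in every $L^p$. With
(\ref{best}) this yields $U_y=O(\kappa\sqrt\ell\,\hd^2)$ and
\[
\sqrt\delta\,U_z=2\kappa\,\E_{t,y,z}\int_t^T(1+a)(1+e)\,\omega\,\delta(t')^2Mw
\sech^2Z\,dt'+O(\kappa^2\hd^4).
\]
Replacing $(1+a)(1+e)w$ by $M$ costs $O(\kappa\ell\hd^3)$. For $t'\ge T-\ell$ we
have $\E[D(t,Y_t)M(t',Y_{t'})^2\sech^2Z_{t'}]\ge c$, because $\E M^2\ge c$ while
$Y$ and $Z$ have bounded second moments. For $t\le t_n$ we also have
$\int_t^T\omega\delta^2\ge c\hd^3$. Therefore
\begin{equation}
|\zeta_2|\le C\kappa\hd^3/\delta\quad(t\le T),\qquad
\E\tilde u\zeta_2\ge c\kappa\hd^3/\delta\quad(t\le t_n).
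\label{zeta}
\end{equation}

The room available for the second product is measured by
$\cS=\sB/\sqrt\sA-\sC/(2\sA)$. Put $s=\|\tilde u\|$ and
$\Psi=\beta\E D-K/\beta$. Substituting (\ref{integ}) gives the identity
\begin{equation}
2s^2\cS=s^2\Psi-\E\tilde u\zeta_1-\beta\,\E[D(s-1-e)^2].
\label{Sid}
\end{equation}
Here $\Psi(T)=0$ and
\[
\Psi'=-(\gamma+a)\lambda/\beta-\beta\,\E[D(\alpha w_y-aD)]
=-(\gamma+a)\lambda/\beta+O\big(|a|(T-t)+\sup|e|\big).
\]
The times after $T-\ell$ contribute $O(\kappa\sqrt\ell\,\hd^2)$ to $\Psi$. Before
$T-\ell$ we have exactly $\Psi'=-\gamma\kappa\ell^{3/2}/\beta$, and
$\int_t^{T-\ell}\gamma\ge c(T-\ell-t)$. For $t\le t_n$ the last term of
(\ref{Sid}) is $O(\kappa^2\hd^2)$. Using (\ref{zeta}) we obtain
\[
2s^2\cS\ge\kappa\hd^2\Big\{c\Big(\frac\hd\delta+\sqrt\ell\,\frac\delta\hd\Big)
-C\sqrt\ell\Big\}\ge c\kappa\ell^{1/4}\hd^2 .
\]
The same estimates bound $\cS$ from above, so
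\begin{equation}
c_\ell\kappa\delta^2\le\cS\le C_\ell\kappa\delta^2\qquad(t\le t_n).
\label{slack}
\end{equation}

We also need regularity in time, uniformly in $\vartheta$ and $n$. Say that
$f(t,y,z)$, $t\le t_n$, has {\em order} $p$ if each of its derivatives
containing $l$ time differentiations is $O_\kappa(\delta^{p-l})$ times a
polynomial in $z$. Thus $e$ has order $3/2$. The operator $\cG$ lowers the order
by at most one and $\frac d{dt}\E f=\E\cG f$, so expectation preserves order.

Higher derivatives of the flow obey the same kind of bounds as the first ones:
they are $O_\kappa(1)$ in every $L^p$, and those of $Y$ involving $z$ are
$O_\kappa(\delta^2)$. Hence all spatial derivatives of $U$ are
$O_\kappa(\delta^2)$, and those of $U_z$ are $O_\kappa(\delta^{5/2})$. The
equation $\cG U=aM-\alpha w$ and its $z$-derivative then control the time
derivatives. So $\zeta_1$ and $\zeta_2$ have order two.

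Let $f$ be one of $\sA,\sB,\sC,s^2$, or the mean of a smooth function of
$\sigma$. It is the mean of a smooth function of $(t,y)$ plus a term of order
$3/2$, so $f'$ has order zero. In particular $s-1$ has order one. Since also
$\Psi'=O_\kappa(\delta)$, we can differentiate (\ref{Sid}), and we have
\begin{equation}
f'=O_\kappa(1),\qquad f''=O_\kappa(1/\delta),\qquad\cS'=O_\kappa(\delta)
\qquad(t\le t_n).
\label{reg}
\end{equation}

We can now choose the times $t_j$ for $j<n$, in such a way that $\mathcal M_j$
will vanish. Note that $\sA,\sC\asymp1$. Let $P=P_1+c_3P_2$, with fixed smooth
$P_1,P_2\ge0$ and a large constant $z_0$, as follows. The function
$P_1(z)\le z^{-2}$ vanishes for $z\le z_0/2$ and equals $z^{-2}$ for $z\ge z_0$.
The function $P_2$ is positive exactly for $z<z_0$ and equals $z^{-6}$ for
$z\le-1$. Put $p_j=\sC(t_n)\,\vartheta P(\vartheta j)$, and define $t_j$ backwards
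from $t_n$ by
\begin{equation}
\tau_j\sC_j=p_j+p_{j+1}\qquad(j<n).
\label{grid}
\end{equation}
The total contribution of $P_1$ is $O(1/z_0)$, so there is a value
$c_3\asymp1$ for which $t_j\to0$ as $j\to-\infty$. Then
$t_{-n+2}=O_\vartheta(n^{-5})$.

Summing (\ref{grid}) shows that $\delta_j\asymp1/(1+(\vartheta j)_+)$. For
$\vartheta j\ge z_0$ it gives, more precisely,
$\delta_j=2(\vartheta j)^{-1}(1+O_\kappa(\delta_j))$. Writing $\delta$ for
$\delta_j$, we have $\tau_j=O(\vartheta\delta^2)$, and the $l$-th difference of
$\ln p_j$ is $O((\vartheta\delta)^l)$ for $l=1,2,3$. From
$\nu_j^2=(p_j+p_{j+1})\sA_j/\sC_j$ we get
$r_j=1+\vartheta\delta/2+O_\kappa(\vartheta\delta^2)$. On the other hand
$s^2=1+\lambda+O(\kappa\delta^{3/2})$. Comparison with (\ref{lam}) gives
\begin{equation}
|1/s-r_j|\le C_\ell\kappa\delta^{3/2}\qquad\text{on }I_j,\quad j<n .
\label{match}
\end{equation}

For $j<n$ we choose $\eta_j$ so that $\pi_j=p_j/(\nu_{j-1}\nu_j)$. By
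(\ref{grid}), this makes $\mathcal M_j=0$ for $j\le n-2$. The condition reads
\begin{equation}
\big[u-u(1-\eta_j^2u^2)^{1/2}\big]_j=\cS_j:=\frac{\sB_j}{\sA_j^{1/2}}
-\Big(\frac{\sC_j\sC_{j-1}}{\sA_j\sA_{j-1}}\Big)^{1/2}
\Big\{\Big(1+\frac{p_{j+1}}{p_j}\Big)\Big(1+\frac{p_{j-1}}{p_j}\Big)\Big\}^{-1/2}.
\label{eta}
\end{equation}
By (\ref{reg}), each average on the right equals the value at $t_j$ plus a
remainder $O_\kappa(\vartheta\delta^2)$, whose increment in $j$ is
$O_\kappa(\vartheta\delta^3)$. The product in braces equals $4$ plus a remainder
of the same kind, because its first-order terms cancel. Thus
\[
\cS_j=\cS(t_j)+O_\kappa(\vartheta\delta^2),\qquad
\cS_{j+1}-\cS_j=O_\kappa(\vartheta\delta^3).
\]
Here $0<u\le C$ and $[u^2]_j=1$, so for small $\eta_j$ the derivative of the
left side of (\ref{eta}) in $\eta_j^2$ lies between $1/2$ and $C$. At fixed
$\eta$, that side changes by $O_\kappa(\eta^2\tau_j)$ from one step to the next.
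By (\ref{slack}) a solution exists, and
\begin{equation}
c_\ell\kappa\delta^2\le\eta_j^2\le C_\ell\kappa\delta^2,\qquad
r_j^2\eta_j^2-\eta_{j+1}^2/r_{j+1}^2=O_\kappa(\vartheta\delta^3),
\label{etaest}
\end{equation}
the second relation holding for $j\le n-2$.

In $\mathcal N_j$ take $z=K(t_j)/\beta$. By (\ref{integ}) and (\ref{match}), the
first square is $O_\ell(\kappa^2\delta^3)$. Expand the second square, and bound
its cross term by (\ref{zeta}) and (\ref{etaest}). The result is
\[
\mathcal N_j^2\le r_j^2\eta_j^2-c_\ell\kappa^{3/2}\delta^3+C_\ell\kappa^2\delta^3
\le\eta_{j+1}^2/r_{j+1}^2 ,
\]
for $\kappa$ small and then $\vartheta$ small. Hence the steps $j\le n-2$
contribute no error at all in Lemma 3.

It remains to treat the last steps. Take $j_-=-n$ and
$j_+=2n-\lceil n^{1/5}\rceil$, so that the boundary term in Lemma 3 is
$O_\vartheta(n^{-5})$. In this paragraph and the next all constants may depend
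on $\vartheta$. Set $\eta_j=\eta:=\eta_{n-1}\asymp1/n$ for $j\ge n$, and let
$n-1\le j<j_+$ and $i=2n-j$. The two definitions of $\tau_j$ agree, up to a
factor $1+O(n^{-2})$, within a bounded number of steps of $j=n$. By
(\ref{best}), $\sA$ and $\sB$ vary by $O(i^{-2})$ over three consecutive
intervals. Consequently
\[
r_j=1+O(i^{-1}),\qquad r_j+1/r_{j+1}=2+O(i^{-2}),\qquad
\pi_j,\ \pi_{j+1}=\sB_j/\sA_j^{1/2}+O(i^{-2}).
\]
In (\ref{Sid}) we now have $\Psi,\zeta_1=O(n^{-2})$ and $s-1,\,e=O(i^{-1})$. So
$\cS=O(i^{-2})$, and therefore $\mathcal M_j=O(i^{-2})$.

The choice (\ref{bj}), together with (\ref{lamT}), gives
$s^2=\tau_{j+1}/\tau_j+O(i^{-2}+n^{-3/2})$. Hence
$1/s-r_j=O(i^{-2}+n^{-3/2})$, which for $j=n-1$ is (\ref{match}). The term
$-b_jD$ in $\xi_1$ is a constant multiple of $u$ up to $O(i^{-2})$, and the
choice of $z$ removes it. We are left with
\[
\mathcal N_j\le(r_j^2\eta^2+Cn^{-3})^{1/2}+Ci^{-2}\le\eta/r_{j+1}+Ci^{-2}.
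\]
Since $\nu_j^2\le Ci^4n^{-6}$, each of these steps contributes $O(n^{-6})$, and
there are at most $n$ of them.

Lemma 3 thus gives a causal system of length at most $6n$ with
$\|V'-V\|+\|\hJ V'-X\|=O_\vartheta(n^{-5/2})$. Apply Lemma 1 with tolerance
$n^{-5/2}$, divide the output by $\beta$, and clip it to $[-1,1]^N$. With
probability tending to one $\|J\|_{\rm op}\le3$, and the residual is
$O_\vartheta(n^{-5/2})$. By (\ref{lamT}), $x_p=1/n+O_\vartheta(n^{-2})$. The
parameters $\ell,\kappa,\vartheta$ depend only on $\beta$, so the choice
$n=\lfloor k/6\rfloor$ proves Theorem 2.

\medskip
We close with the consequences of the two theorems. Let $N\to\infty$ at fixed
small $\epsilon$. The number of products needed to reach residual $\epsilon$
with $x_p\ge0$ is $\Theta(\epsilon^{-2/5})$. The largest $x_p$ attainable at
that residual is $\Theta(\epsilon^{2/5})$, and raising the number of products
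from order $\epsilon^{-2/5}$ to any $o(N)$ gains only a constant factor. An
exact solution with $x_p$ bounded below by a positive constant requires a
number of products proportional to $N$, and $N$ products reveal the whole
matrix.

The conclusion $x_p=0$ of Ref.~\cite{CLPR} therefore holds, without any
assumption of supersymmetry, for solutions with $q$ bounded away from zero
that are computed to vanishing residual with $o(N)$ products. The mechanism
resembles the one found there, where a jump of the overlap function causes the
instability. In (\ref{rec1}), a finite step in the overlap loses an amount of
order $d^3$, which the reaction term must make up. That term gains only
$O(\epsilon)$ per step, over about $d^{-2}$ steps. This gives
$\epsilon\gtrsim d^5$ at the scale $d^2\sim|x_p|+1/k$.

For the same reason, observing $x_p\to0$ in such a computation says nothing
about the number of solutions with $x_p>0$. These are predicted to be
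exponentially many \cite{BM,ABM,CL}, and Theorem 1 shows that they would be
missed in any case. Searches on small samples, with $k$ comparable to $N$ or
larger \cite{Ple2,CGP}, are outside its range. Finally, Theorem 2 concerns
approximate solutions. We do not know whether an exact solution lies close to
its output.

\end{document}
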